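# Differentially Private Bagging: A shorter proof of the personalised moment bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits what the output of an algorithm can reveal about any one training sample. Jordon, Yoon and van der Schaar proposed a private classifier that takes a noisy vote among models trained on several partitions of the data. Their main theorems bound the moments of its privacy loss when a given sample is removed or added. In this paper, we prove both theorems at full strength by one short, self-contained argument. It uses two triangle inequalities and the fact that a concave function vanishing at $-1$ and $0$ is nonpositive to the right of $0$. A little more work improves the constant by a factor of two, and by four for binary classification. We also show that the privacy claim for their student model is false as stated, and prove a corrected version.

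## 1 Introduction

A model trained on sensitive records can disclose some of them. One safeguard, subsample-and-aggregate [3], trains "teacher" models on disjoint parts of the data and releases only their noisy majority vote. Differentially Private Bagging (DPBag), due to Jordon, Yoon and van der Schaar [1], pools the teachers from several partitions.

The results that [1] designates as its main theorems, Theorems 4 and 5, bound the $l$-th log-moment of the privacy loss of a query by
$$2\lambda^2m^2\,l(l+1).$$
Here $\lambda$ controls the noise, and $m\le1$ measures how unevenly the teachers affected by a given sample vote. The proof sketched there bounds the privacy loss and then refers to Bun and Steinke [6] for its moments.

In this work, we give a complete proof that needs no auxiliary lemma. The log-moment vanishes at $l=0$ and $l=-1$, because the two output distributions each have total mass one. These are also the roots of the desired bound, so it is enough to compare second derivatives. The whole argument is in Section 4.2.

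Sections 4.3 and 4.4 are not needed for that proof. They sharpen the constant and use the gain to correct the application to student models, Theorem 6 of [1].

## 2 Related Works

The moments accountant comes from [4]. Papernot et al. [5] applied it to Laplace noisy voting and obtained the bound $2\lambda^2l(l+1)$. The personalised accountants and the factor $m^2$ are due to [1]. Like these works, we begin with a standard sensitivity argument [2].

Both [1] and [5] then rely on Proposition 3.3 of [6]: a privacy loss bounded in absolute value by $\eta$ has $l$-th log-moment at most $\eta^2l(l+1)/2$. Its proof treats large orders separately, rounds the likelihood ratio to two values, and computes the resulting distribution. It finishes with a separately proved inequality for hyperbolic sines. A recent proof [10, Lemma A.1] also uses a two-point extremal argument. Optimal constants for this conversion and for several specific mechanisms are discussed in [11].

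The shortest earlier argument we know, and the closest to ours, is that of Rogers and Steinke [8] for the bounded-range theorem of Cesar and Rogers [7]. It applies Hoeffding's lemma twice to the privacy loss $Z$: at order $-1$, where $\mathbb E e^{-Z}=1$ yields a bound on the mean, and then at order $l$. We borrow that identity, and the second-derivative estimate familiar from proofs of Hoeffding's lemma [9, Lemma 2.2]. The two zeros of the log-moment are also exploited in [12]. Our simplification is to apply concavity directly at these zeros. No intermediate concentration inequality has to be proved, and the mean of $Z$ never appears.

It is well known that data-dependent privacy costs are themselves sensitive [5, 13], and [1] notes that its number of answered queries depends on the data. Our counterexample shows that releasing only the student does not conceal this number.

## 3 Differential Privacy

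Let $\mathcal X$ be a feature space, $\mathcal C$ a finite set of at least two classes, and $\mathcal U=\mathcal X\times\mathcal C$. A dataset $\mathcal D$ is a finite collection of samples from $\mathcal U$.

**Definition 1** (Neighbouring Datasets [2]). Two datasets are neighbours if one is obtained from the other by adding one sample.

**Definition 2** (Differential Privacy [2]). A randomised algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if every event $E$ and every pair of neighbours satisfy
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta.$$

## 4 Differentially Private Bagging

DPBag forms $k$ partitions of $\mathcal D$, each into $n$ cells, and trains one teacher on each cell. The learning algorithm is arbitrary. For a query $x$, let $v_c$ count the teachers that vote for class $c$. Given $\lambda>0$, the released label is
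$$\tilde c_\lambda(x)=\arg\max_{c\in\mathcal C}\,(v_c+Y_c),$$
where the $Y_c$ are independent Laplace variables of scale $k/\lambda$.

For $u\in\mathcal D$, let $\mathcal T(u)$ be the $k$ teachers trained on $u$. Let $\mathcal T(*)$ be the $k$ teachers, one per partition, whose cells are designated to receive a new sample. The accountants of [1] concern a given trained ensemble, with the partitions and training randomness held fixed. Removing $u$ may change the teachers in $\mathcal T(u)$ arbitrarily and leaves the others unchanged. Adding a sample acts likewise on $\mathcal T(*)$.

### 4.1 Personalised Moments Accountants

**Definition 3** (Privacy Loss [4]). Let $P,Q$ be positive probability mass functions, or positive densities, on the same space. Their privacy loss is $Z=\log(P(o)/Q(o))$ with $o\sim P$. We write
$$\alpha(l;P,Q)=\log\mathbb E e^{lZ}.$$

**Definition 4** (Personalised Moments Accountants [1]). Fix a query $x$, and let $P_{\mathcal D}$ be the distribution of $\tilde c_\lambda(x)$ on $\mathcal D$. The downwards and upwards accountants are
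$$\check\alpha(l;\mathcal D,u)=\alpha(l;P_{\mathcal D},P_{\mathcal D\setminus\{u\}}),\qquad
\hat\alpha(l;\mathcal D)=\sup_{u\in\mathcal U}\alpha(l;P_{\mathcal D},P_{\mathcal D\cup\{u\}}).$$

Any auxiliary input only selects $x$, so we omit it from the notation.

### 4.2 Bounding the Personalised Moments Accountants

**Theorem 1** (Downwards and upwards bounds; Theorems 4 and 5 of [1]). Fix $x\in\mathcal X$. For $u\in\mathcal D\cup\{*\}$, let $n_c(x;u)$ be the fraction of $\mathcal T(u)$ voting for $c$, and put
$$m(x;u)=\max_c\{1-n_c(x;u)\}.$$
Then, for every real $l\ge0$ and every $u\in\mathcal D$,
$$\check\alpha(l;\mathcal D,u)\le2\lambda^2m(x;u)^2\,l(l+1),\qquad
\hat\alpha(l;\mathcal D)\le2\lambda^2m(x;*)^2\,l(l+1).$$

*Proof.* Remove or add one sample. Let $a$ and $b$ be the vectors of vote fractions of the $k$ affected teachers before and after the change, and put $m=\max_c(1-a_c)$. Since $b=\sum_cb_ce_c$ is a convex combination of the standard basis vectors,
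$$\|b-a\|_1\le\max_c\|e_c-a\|_1=2m.\tag{1}$$

The noisy counts have density proportional to $\exp(-\frac\lambda k\|y-v\|_1)$, and the change shifts $v$ by $k(b-a)$. By the triangle inequality and (1), the density changes everywhere by a factor in $[e^{-\eta},e^{\eta}]$, where $\eta=2\lambda m$. Hence so does the probability that any given class wins. The privacy loss of the old and new label distributions $P,Q$ therefore satisfies $|Z|\le\eta$.

Let $h(t)=\mathbb Ee^{tZ}=\sum_cP(c)^{1+t}Q(c)^{-t}$. Then $h(-1)=h(0)=1$, and
$$(\log h)''=\frac{h''}{h}-\Big(\frac{h'}{h}\Big)^2\le\frac{\mathbb E[Z^2e^{tZ}]}{\mathbb E[e^{tZ}]}\le\eta^2.\tag{2}$$
So $\log h(t)-\frac12\eta^2t(t+1)$ is concave and vanishes at $-1$ and $0$. It is therefore nonpositive at $t=l\ge0$, which gives $\alpha(l;P,Q)\le2\lambda^2m^2l(l+1)$. Here $m=m(x;u)$ when $u$ is removed, and $m=m(x;*)$ whichever sample is added. $\square$

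**Remarks.** (i) The proof assumes nothing about the new votes $b$, and places no restriction on $k$, $n$, $\lambda$ or the number of classes.

(ii) The maximum in (1) explains the definition of $m$. It is the largest total variation distance from $a$ to a probability vector.

### 4.3 Tighter constants

The last paragraph of the proof applies slightly more generally.

**Lemma 1** (cf. [7, 8]). Suppose the privacy loss of $P,Q$ satisfies $|Z-s|\le\eta$ for some constant $s$. Then $\alpha(l;P,Q)\le\eta^2l(l+1)/2$ for all $l\ge0$.

*Proof.* As $Z$ is bounded, we may differentiate under the expectation. Replacing $Z$ by $Z-s$ changes $\log\mathbb Ee^{tZ}$ by a linear function of $t$, so (2) still bounds its second derivative by $\eta^2$. The same concavity argument applies. $\square$

**Theorem 2.** Both bounds of Theorem 1 hold with the leading constant $2$ replaced by $\kappa$, where $\kappa=\frac12$ if $|\mathcal C|=2$ and $\kappa=1$ otherwise.

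*Proof.* Keep the notation of the proof of Theorem 1, and put $d=\lambda(b-a)$. By (1), $\|d\|_1\le2\lambda m$. The entries of $d$ sum to zero, so $\|d\|_\infty\le\lambda m$, and hence $\|d\|_2^2\le2\lambda^2m^2$.

*Any number of classes.* We use the usual post-processing and product argument (cf. [6, Lemma 2.2]). Let $p=\prod_cp_c$ and $q=\prod_cq_c$ be the old and new densities of the noisy counts, and let $W_c$ be the region where $c$ wins. Jensen's inequality for the density $q/Q(c)$ on $W_c$ gives
$$P(c)^{l+1}Q(c)^{-l}\le\int_{W_c}p^{l+1}q^{-l}.$$
Sum over $c$ and factor the integral. Since $|\log(p_c/q_c)|\le|d_c|$, Lemma 1 yields
$$\alpha(l;P,Q)\le\sum_c\alpha(l;p_c,q_c)\le\tfrac12\|d\|_2^2\,l(l+1)\le\lambda^2m^2l(l+1).$$

*Two classes.* Let $\mathcal C=\{0,1\}$. Then $P(1)=G(\lambda(v_1-v_0)/k)$, where $G$ is the distribution function of the difference of two independent standard Laplace variables. For $z\ge0$, convolution gives (cf. [5])
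$$G'(z)=\tfrac14(1+z)e^{-z},\qquad 1-G(z)=\tfrac14(2+z)e^{-z}.$$
From $1+z/2\le e^{z/2}$ we get $1-G(z)\le1/(2+z)$, and so
$$\frac{G'(z)}{1-G(z)}=1-\frac1{2+z}\le G(z).$$
Thus $\log\frac{G}{1-G}$ has derivative in $[0,1]$ for $z\ge0$, and everywhere by symmetry. The two values of $Z$ therefore differ by
$$\Big|\log\frac{P(1)}{P(0)}-\log\frac{Q(1)}{Q(0)}\Big|\le|d_1-d_0|\le2\lambda m.$$
Apply Lemma 1 with $s$ their midpoint and $\eta=\lambda m$. $\square$

### 4.4 Semi-supervised knowledge transfer

Algorithm 1 of [1] trains the teachers by stochastic gradient descent (SGD). It then labels batches of public points with $\tilde c_\lambda$ and makes one SGD step on a student for each batch. Starting from $\hat\epsilon=0$, it continues while $\hat\epsilon<\epsilon$ and then releases the student. After each batch it sets
$$\hat\epsilon=\min_{l\in\{1,\dots,L\}}\frac{R\,l(l+1)+\log(1/\delta)}{l},\qquad
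R=2\lambda^2\max_{u\in\mathcal D\cup\{*\}}\sum_s m(x_s;u)^2,$$
where the sum runs over the queries so far. Define
$$\rho=\max_{l\in\{1,\dots,L\}}\frac{l\epsilon-\log(1/\delta)}{l(l+1)}.\tag{3}$$
We take $\epsilon>0$, $0<\delta<1$ and $L>\log(1/\delta)/\epsilon$, so that $\rho>0$. After any batch, $\hat\epsilon<\epsilon$ is equivalent to $R<\rho$, and $\hat\epsilon\le\epsilon$ to $R\le\rho$.

Theorem 6 of [1] asserts that the student is $(\epsilon,\delta)$-differentially private. However, neighbouring datasets can stop at different times, and the per-query bounds do not account for this.

**Proposition 1.** For every $\epsilon>0$ and $0<\delta<\frac12$, some instance of Algorithm 1 of [1] is not $(\epsilon,\delta)$-differentially private. This remains so if the algorithm stops before any query that would make $\hat\epsilon>\epsilon$.

*Proof.* Take $\mathcal X=\{x\}$, $\mathcal C=\{0,1\}$, $n=1$, $k=2$, batch size one and $\lambda^2=\rho$. Every model is a logistic regression with only an intercept $\theta$, initially $0$. An SGD step of size one on label $y$ adds $y-\sigma(\theta)$ to $\theta$, where $\sigma(\theta)=1/(1+e^{-\theta})$. The convergence test is left open in [1], and we train the teachers for any fixed positive number of steps with any fixed positive step sizes. A teacher votes $1$ if $\theta>0$, votes $0$ if $\theta<0$, and fixes its vote by a fair coin if $\theta=0$. The student uses step size one.

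On $\mathcal D=\{(x,0)\}$, both teachers vote $0$. Thus $m=1$ and the first query makes $R=2\rho$. The student takes one step and ends at $\pm\frac12$. Under the modified stopping rule it stays at $0$.

On $\mathcal D'=\{(x,0),(x,1)\}$, the two votes are independent, and uniform by symmetry. They disagree with probability $\frac12$. In that case $m(x;u)=\frac12$ for every $u\in\mathcal D'\cup\{*\}$, so each query adds $\rho/2$ to $R$. Under either rule the student takes exactly two steps. The second starts at $\pm\frac12$ and has length $\sigma(\frac12)$ or $\sigma(-\frac12)$, neither of which is $0$, $\frac12$ or $1$.

The event that the student's intercept lies outside $\{0,\pm\frac12\}$ thus has probability $0$ on $\mathcal D$ and at least $\frac12>\delta$ on $\mathcal D'$. $\square$

We obtain a valid guarantee by fixing the number of queries in advance. We also assign samples to cells independently, so that adding or removing a sample never forces the cells to be rebalanced.

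**Algorithm A** (Knowledge transfer with a fixed number of queries).

1. In each of the $k$ partitions, assign every sample independently and uniformly to one of $n$ cells.
2. Train each teacher using only its own cell and its own randomness. An empty cell gives a fixed classifier.
3. Draw $N=\lfloor\rho/(\kappa\lambda^2)\rfloor$ public points and label them with $\tilde c_\lambda$, using fresh noise each time.
4. Train a student on these labelled points and release it.

**Theorem 3.** Algorithm A is $(\epsilon,\delta)$-differentially private.

*Proof.* Couple the runs on two neighbours so that they share the cells of all common samples, the teachers' randomness and the public queries. Condition on these choices and on the cells of the extra sample. At most $k$ teachers differ, and within each run the $N$ labels are independent.

Let $P,Q$ be the two distributions of the label sequence, let $Z$ be their privacy loss, and let $l$ attain the maximum in (3). Independence and Theorem 2, with $m\le1$, give
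$$\mathbb Ee^{lZ}\le e^{N\kappa\lambda^2l(l+1)}\le e^{\rho\,l(l+1)}=\delta e^{l\epsilon}.$$
By Markov's inequality, $P(Z>\epsilon)\le\delta$. Hence $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. This inequality is preserved by training the student and by averaging over the conditioned choices. $\square$

**Remark.** Since $m\ge1-1/|\mathcal C|$, a run of the original algorithm that answers $r$ queries with $\hat\epsilon\le\epsilon$ satisfies
$$2(1-1/|\mathcal C|)^2\lambda^2r\le\rho.$$
Now $\kappa\le2(1-1/|\mathcal C|)^2$ unless $|\mathcal C|=3$. So $N\ge r$ for two classes, the setting of the experiments in [1], and for four or more classes. For three classes we obtain only $N\ge\lfloor8r/9\rfloor$.

## 5 Discussion

In this work, we derived the downwards and upwards bounds of [1] from a distance bound on the probability simplex and a single use of concavity. The same method gives smaller constants. Unless there are exactly three classes, the resulting data-independent cost of a query is no greater than the smallest cost the original personalised bounds can assign. In those cases the data-dependent stopping rule can be dropped without losing any label that fits within the budget.

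We leave two questions for future work: (i) whether $\kappa=\frac89$ is valid for three classes, which would remove the exception, and (ii) whether the factor $m^2$ in Theorem 2 can be turned into additional queries by a stopping rule that is itself private.
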